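\documentclass{imsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\startlocaldefs
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{When do known bivariate marginals improve copula density estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{The value of known bivariate marginals}
\end{frontmatter}

\section{Introduction}
Suppose that a $d$-variate copula density is to be estimated from $n$ independent observations, that its bivariate marginals are given, and that the univariate distribution functions $F_1,\ldots,F_d$ are continuous and unknown. Cheng and Huang \cite{ch} proposed a penalized spline estimator for this problem and studied its consistency. Their work leaves open whether the given marginals make the problem any easier. We find a necessary and sufficient condition for them to improve the minimax rate over H\"older classes, and we show that the gain can be a power of $n$. The gain arises because rough marginals reveal where an observation of given rank lies on the uniform scale, so that $F_j$ can be estimated faster than $n^{-1/2}$.

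The closest earlier results concern estimation of $F_j$ when the copula is known. For smooth copulas the variance of the empirical distribution function can be reduced, but the rate remains $n^{-1/2}$; see Segers, van den Akker and Werker \cite{saw}, and also \cite{kw,cft}. Einmahl and van den Akker \cite{ea} constructed one non-smooth copula that allows the rate $(\log n)/n$. We determine the limit of the normalized minimax risk for every copula, singular ones included, and hence exactly which copulas allow a faster rate. For copula densities without side information, rank-based estimators are known to be optimal or nearly optimal over isotropic Besov classes \cite{gmt,alt}. We use the following notation, with $d\ge2$.

\begin{itemize}
\item $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure. $H_0^1$ is the set of absolutely continuous functions on $[0,1]$ that vanish at $0$ and $1$ and have derivative in $L^2$. We fix a smooth function $\psi\ne0$ with support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1$.

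\item A copula is a probability measure $\mu$ on $[0,1]^d$ with uniform univariate marginals, identified with its density when it has one. $\cB(\mu)$ is the space of $b=(b_1,\ldots,b_d)\in(H_0^1)^d$ for which there is $q_b\in L^2(\mu)$ with
\begin{equation}\label{eq:B}
\int\sum_j b_j(u_j)\,\partial_j\varphi(u)\,d\mu(u)=-\int\varphi\,q_b\,d\mu
\quad\mbox{for all }\varphi\in C^\infty(\mathbb R^d).
\end{equation}
These are the coordinatewise deformations that have finite Fisher information. Put
\[
\sigma_j(x)=\sup\Big\{b_j(x): b\in\cB(\mu),\ \int q_b^2\,d\mu\le1\Big\}.
\]

\item $H_{jk}$ integrates out all variables except $u_j$ and $u_k$. The given marginals are $m=(m_{jk})$, and $\cC(m)$ is the set of copula densities $c$ with $H_{jk}c=m_{jk}$ for all $j\ne k$. Whenever $m$ appears, we assume that $\cC(m)$ contains a continuous, strictly positive function on $[0,1]^d$.

\item $c_m=1+\sum_{j<k}(m_{jk}-1)$, and $\Pi$ is the orthogonal projection of $L^2([0,1]^d)$ onto the common kernel of the $H_{jk}$. Thus $\Pi$ removes the ANOVA components of order at most two, and $\Pi c=c-c_m$ for $c\in\cC(m)\cap L^2$.

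\item $\cB(m)=\{b:(b_j,b_k)\in\cB(m_{jk})\mbox{ for all }j<k\}$. Coordinate $j$ is \emph{rigid} if $b_j=0$ for every $b\in\cB(m)$.

\item Coordinate $j$ has \emph{roughness} $\gamma\in(0,1)$ if there are $A,a,x_0>0$ with the following two properties. For all $k\ne j$,
\begin{equation}\label{eq:H}
|m_{jk}(u,v)-m_{jk}(u',v)|\le A|u-u'|^\gamma .
\end{equation}
For some $k\ne j$, the conditional distribution functions $g(u)=\int_0^{\,\cdot}m_{jk}(u,v)\,dv\in L^2([0,1])$ satisfy
\begin{equation}\label{eq:R}
\int_I\|g(u+x)-g(u)\|^2\,du\ge a|I|x^{2\gamma}
\end{equation}
for $0<x\le x_0$ and all intervals $I\subset[0,1-x]$ of length $|I|\ge x^{1-\gamma}$.

\item Let $s=(s_1,\ldots,s_d)$, numbered so that $0<s_1=\min_js_j$, and let $\ell_j=\lceil s_j\rceil-1$. $\Sigma(s,L)$ is the class of functions whose derivatives of orders $0,\ldots,\ell_j$ in each $u_j$ are bounded by $L$, the last one being $(s_j-\ell_j)$-H\"older in $u_j$ with constant $L$. Put
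\[
\kappa=s_1\Big(2+\sum_{j\ge2}\frac1{s_j}\Big),\qquad
r_n=n^{-1/(2+\sum_j1/s_j)}=n^{-s_1/(1+\kappa)} .
\]
This $r_n$ is the classical rate for density estimation, which applies when the $F_j$ are known.
\end{itemize}

\section{Methodology and main results}
Let $X_i=(X_{i,1},\ldots,X_{i,d})$, $1\le i\le n$, be the observations. Let $U_{i,j}=F_j(X_{i,j})$, and let $\hat F_j$ be the empirical distribution function of coordinate $j$. A \emph{position estimator} for coordinate $j$ is a vector $(\theta_1,\ldots,\theta_n)$, computed from the ranks, that estimates the order statistics $U_{(1)}<\cdots<U_{(n)}$ of $U_{1,j},\ldots,U_{n,j}$. With $\theta_0=0$, it gives the estimator $\tilde F_j(z)=\theta_{n\hat F_j(z)}$. The usual choice is $\theta_i=i/n$. We use two others.

The first corrects the ranks by moments whose true values are known. For smooth $\varphi$, put
\[
Z_n(\varphi)=\sqrt n\Big(\frac1n\sum_{i=1}^n\varphi\big(\hat F_1(X_{i,1}),\ldots,\hat F_d(X_{i,d})\big)-\int\varphi\,d\mu\Big),
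\]
where $\mu$ is the copula. If $\varphi$ is a sum of bivariate functions, this requires only $m$. Given $\varphi_0=0,\varphi_1,\ldots,\varphi_J$, which are chosen in the proofs, take
\begin{equation}\label{eq:mom}
\theta_i=i/n-n^{-1/2}Z_n(\varphi_{\lceil Ji/n\rceil}).
\end{equation}

The second, for a coordinate of roughness $\gamma$, matches the observations with neighboring ranks to the known function $g$ at successively finer scales. With $k$ as in (\ref{eq:R}), let $\hat V_i$ be the value of $\hat F_k$ at the observation that has rank $i$ in coordinate $j$. Let $\delta_0,\eta>0$ be small constants, $\delta_r=2^{-r}\delta_0$ and $N_r=\lceil n(4\delta_r)^{1-\gamma}\rceil$. For $i\le(n+1)/2$, start from $\theta^0=i/n$. As long as $n\delta_r^{1+\gamma}\ge1$, let $\theta^{r+1}$ minimize
\begin{equation}\label{eq:match}
S_r(\theta)=\sum_{l=1}^{N_r}\big\|\one\{\hat V_{i+l}\le\cdot\}-g(\theta+l/n)\big\|^2
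\end{equation}
over the nonnegative multiples $\theta$ of $\eta\delta_r$ with $|\theta-\theta^r|\le2\delta_r$. The last value obtained is $\theta_i$. For the remaining $i$, apply the same rule after reversing coordinate $j$.

To estimate the density, suppose for ease of notation that there are $2n$ observations. From the first $n$, compute $\hat F_j$ and a position estimator for each coordinate. Truncate its entries to $[0,1]$ and sort them. Let $\iota_j(x)$ be the least $i\ge1$ with $\theta_i\ge x$, or $n$ if there is none. Let $\tau_j(x)=1$ if $\iota_j(x)\le n/2$, and $\tau_j(x)=-1$ otherwise. Take a Lipschitz function $K$ on $\mathbb R$ that vanishes outside $[0,1]$, with $\int K=1$ and $\int z^lK(z)\,dz=0$ for integers $1\le l<\max_js_j$. With $h_j=r_n^{1/s_j}$, put
\[
\hat c_0(x)=\frac1n\sum_{i=n+1}^{2n}\prod_{j=1}^d\frac1{h_j}
K\Big(\tau_j(x_j)\,\frac{\hat F_j(X_{i,j})-\iota_j(x_j)/n}{h_j}\Big).
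\]
Our estimator $\hat c$ is the $L^2$ projection of $\hat c_0$ onto the closed convex set $\cC(m)\cap L^2$. It is a copula density with exactly the given marginals.

For a set $\cK$ of copulas, define
\begin{align*}
\rho_{n,j}(\cK)^2&=\inf_{\tilde F}\sup E\int(\tilde F-F_j)^2\,dF_j,\\
\rho^\infty_{n,j}(\cK)^2&=\inf_{\tilde F}\sup E\|\tilde F-F_j\|_\infty^2 .
\end{align*}
The infima are over all estimators, rank-based or not. The suprema are over copulas in $\cK$ and all continuous $F_1,\ldots,F_d$. Theorem 1 treats a known copula and assumes nothing about it.

\begin{thm}\label{thm1}
For every copula $\mu$,
\[
\lim_{n\to\infty}n\,\rho_{n,j}(\{\mu\})^2=\int_0^1\sigma_j(x)^2\,dx .
\]
In particular, $\rho_{n,j}(\{\mu\})=o(n^{-1/2})$ if and only if $b_j=0$ for all $b\in\cB(\mu)$. In that case $\rho^\infty_{n,j}(\{\mu\})=o(n^{-1/2})$ as well.
\end{thm}

Theorem 2 uses only the bivariate marginals and gives exact rates below $n^{-1/2}$.

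\begin{thm}\label{thm2}
Let $\cK=\cC(m)$.
\begin{itemize}
\item[(i)] If coordinate $j$ is not rigid, then $\rho_{n,j}\asymp\rho^\infty_{n,j}\asymp n^{-1/2}$.
\item[(ii)] If coordinate $j$ is rigid, then $\rho^\infty_{n,j}=o(n^{-1/2})$.
\item[(iii)] If coordinate $j$ has roughness $\gamma$, then
\[
\rho_{n,j}\asymp n^{-1/(1+\gamma)},\qquad
\rho^\infty_{n,j}\asymp\Big(\frac{\log n}{n}\Big)^{1/(1+\gamma)} .
\]
\end{itemize}
\end{thm}

For example, let $m_{12}(u,v)=1+f(u)\psi(v)$, where $f$ is continuous, $\int f=0$ and $|f|<1$, and let the other marginals be uniform. Coordinate 1 is rigid exactly when there is no interval on which $f$ has a weak derivative in $L^2$. Indeed, the test functions $\varphi(u)\psi(v)$ in (\ref{eq:B}) give $(b_1f)'\in L^2$. Conversely, if there is such an interval, we can take $b_1$ to be a smooth bump on it and the other $b_k$ to be zero.

We now return to the density. Let
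\[
R_n^2=\inf_{\tilde c}\sup E\|\tilde c-c\|^2,
\]
where the supremum is over all continuous $F_1,\ldots,F_d$ and all $c\in\cC(m)$ whose unknown part $c-c_m$ lies in $\Sigma(s,L)$.

\begin{thm}\label{thm3}
Let $d\ge3$. There is a finite $L_0=L_0(m,s)$ such that the following hold for $L>L_0$.
\begin{itemize}
\item[(i)] If $\kappa\ge1$, then $R_n\asymp r_n$.
\item[(ii)] If $\kappa<1$ and coordinate 1 is not rigid, then $R_n\asymp n^{-s_1/2}$.
\item[(iii)] If $\kappa<1$ and coordinate 1 is rigid, then $R_n=o(n^{-s_1/2})$.
\item[(iv)] If $\kappa<1$ and coordinate 1 has roughness $\gamma$, then
\[
R_n\asymp n^{-s_1/(1+\max(\kappa,\gamma))}.
\]
\end{itemize}
All the upper bounds are attained by $\hat c$.
\end{thm}

If no marginals are given and $c-1\in\Sigma(s,L)$, the minimax rate is $r_n$ for $\kappa\ge1$ and $n^{-s_1/2}$ for $\kappa<1$; see the end of Section 3.3. Hence \emph{the bivariate marginals improve the rate if and only if $\kappa<1$ and the least smooth coordinate is rigid}. For instance, when $s=(1/5,2,2)$ the rate is $n^{-1/10}$ without marginals or with smooth ones, and $n^{-1/8}$ with marginals of roughness at most $3/5$. For a rigid coordinate that has no roughness exponent, we do not determine the exact order.

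Theorem 4 shows that (\ref{eq:R}) is typical among marginals satisfying (\ref{eq:H}).

\begin{thm}\label{thm4}
Let $c$ be a continuous, strictly positive copula density whose marginals satisfy (\ref{eq:H}) for $j=1$ and some $\gamma\in(0,1)$. Let $\xi_{l,k}$ be independent symmetric signs, and put
\[
W(u)=\sum_{l\ge0}2^{-l\gamma}\xi_{l,\lfloor2^lu\rfloor}\sin(2\pi2^lu).
\]
For each sufficiently small $\varepsilon>0$, $c+\varepsilon W(u_1)\psi(u_2)$ is a continuous, strictly positive copula density, and almost surely coordinate 1 has roughness $\gamma$ for its marginals.
\end{thm}

When $\kappa<1$ we may take $\gamma=s_1$. The perturbation then has arbitrarily small H\"older norm of order $s$, and $R_n\asymp r_n$ because $s_1<\kappa$. In this sense, for almost every H\"older copula density, knowing the bivariate marginals gives the same rate as knowing $F_1,\ldots,F_d$.

\section{Proofs}
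Throughout, $n$ is large and $C$ is a positive constant that may change between occurrences. It does not depend on $n$ or on the unknown distribution. In Theorems 1 and 2 we take $j=1$. Let $G_j$ be the empirical distribution function of $U_{1,j},\ldots,U_{n,j}$, and let $\alpha_j(x)=\sqrt n(G_j(x)-x)$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that $P(\|\alpha_j\|_\infty>z)\le2e^{-2z^2}$.

Write $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use two standard lower bounds \cite[Theorems 2.12 and 2.5]{tsy}, stated for the laws of one observation.
\begin{itemize}
\item \emph{Assouad.} Let $P_\omega$, $\omega\in\{0,1\}^J$, satisfy $d_H(P_\omega,P_{\omega'})^2\le1/n$ whenever $\omega$ and $\omega'$ differ in one place. Suppose that on the $l$th of $J$ disjoint regions the target depends only on $\omega_l$, and that its two versions there have squared $L^2$ distance at least $w$. Then the minimax squared $L^2$ risk is at least $Jw/C$.
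\item \emph{Fano.} Let $P_0,\ldots,P_J$, $J\ge2$, have targets at mutual distance at least $\delta$, and let $n\,\mathrm{KL}(P_l,P_0)\le(\log J)/10$. Then the minimax risk in that distance is at least $\delta/C$.
\end{itemize}

\subsection{Proof of Theorem 1}
The proof follows the projection method of semiparametric theory \cite[Chapter 25]{vdv}. The difficulty is to produce a submodel for every $b\in\cB(\mu)$ without any regularity of $\mu$. This is done in Lemma \ref{lem:flow}, whose mollification step is in the spirit of DiPerna and Lions \cite{dl}.

Extend $b_j$ by zero to $\mathbb R$. For $t\ge0$, put $\Phi_{t,j}(x)=x$ if $b_j(x)=0$. On a component of $\{b_j\ne0\}$, let $\Lambda$ be a primitive of $1/b_j$ and put
\[
\Phi_{t,j}(x)=\Lambda^{-1}(\Lambda(x)+t).
\]
Here $\Lambda^{-1}$ is extended continuously by constants beyond the range of $\Lambda$. The extension is $C^1$ with derivative $b_j\circ\Lambda^{-1}$. Therefore $\Phi_{t,j}$ is nondecreasing, $\partial_t\Phi_{t,j}=b_j\circ\Phi_{t,j}$, and, as measures in $x$,
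\begin{equation}\label{eq:st}
b_j(x)\,d\Phi_{t,j}(x)=b_j(\Phi_{t,j}(x))\,dx .
\end{equation}
Indeed, (\ref{eq:st}) is the chain rule on $\{b_j\neq0\}$, and both sides vanish on $\{b_j=0\}$. Write $\Phi_t(u)=(\Phi_{t,j}(u_j))_j$. Taking $\varphi$ in (\ref{eq:B}) to depend on $u_j$ alone also gives
\begin{equation}\label{eq:bq}
\int q_b\,d\mu=0,\qquad b_j(x)=\int q_b\one\{u_j\le x\}\,d\mu .
\end{equation}

\begin{lemma}\label{lem:flow}
Let $b\in\cB(\mu)$, and let $\mu_t$ be the image of $\mu$ under $\Phi_t$. As $t\downarrow0$,
\begin{equation}\label{eq:dqm}
\int\Big(\sqrt{d\mu_t}-\sqrt{d\mu}+\frac t2q_b\sqrt{d\mu}\Big)^2=o(t^2),
\end{equation}
and $\mu_t\{u_j\le x\}=x-tb_j(x)+o(t)$ for each $x\in[0,1]$. Moreover, there are strictly increasing maps $T_{t,j}$ that agree with $\Phi_{t,j}$ outside sets of measure $o(t^2)$.
\end{lemma}

\begin{proof}
Fix $t$. Let $\varrho_\varepsilon$ be a nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$, and let $S_j^\varepsilon=\Phi_{t,j}*\varrho_\varepsilon$. By (\ref{eq:st}),
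\[
\big|b_j\,(S_j^\varepsilon)'-(b_j\circ\Phi_{t,j})*\varrho_\varepsilon\big|
\le(S_j^\varepsilon)'\sup_{|x-y|\le\varepsilon}|b_j(x)-b_j(y)| .
\]
Hence $b_j(S_j^\varepsilon)'\to b_j\circ\Phi_{t,j}$ in $L^1([0,1])$. Also $S_j^\varepsilon\to\Phi_{t,j}$ outside a countable set. Apply (\ref{eq:B}) to $\varphi(S_1^\varepsilon(u_1),\ldots,S_d^\varepsilon(u_d))$. Because the univariate marginals of $\mu$ are uniform, we can let $\varepsilon\to0$ and obtain
\[
\frac d{dt}\int\varphi\circ\Phi_t\,d\mu
=\int\sum_j(b_j\partial_j\varphi)\circ\Phi_t\,d\mu
=-\int(\varphi\circ\Phi_t)\,q_b\,d\mu .
\]
If $\nu_t$ denotes the image of $q_b\mu$ under $\Phi_t$, this gives the identity of measures
\begin{equation}\label{eq:cont}
\mu_t-\mu=-\int_0^t\nu_z\,dz .
\end{equation}
Evaluate it at $\{u_j\le x\}$. Since $\Phi_z$ tends uniformly to the identity as $z\to0$, the expansion of $\mu_t\{u_j\le x\}$ follows from (\ref{eq:bq}).

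Put $M^2=\int q_b^2\,d\mu$. The density $d\nu_t/d\mu_t$ is a conditional expectation of $q_b$, so its $L^2(\mu_t)$ norm is at most $M$. By (\ref{eq:cont}), $\bar\mu=\mu+\int_0^1\mu_z\,dz$ dominates every $\mu_t$ with $t\le1$, and hence every such $\nu_t$. Take jointly measurable densities $v_t$ of $\nu_t$, and let $f_t=f_0-\int_0^tv_z\,dz$ be the densities of $\mu_t$. Differentiating $\sqrt{f_t+\varepsilon}$ and letting $\varepsilon\to0$ gives
\[
|\sqrt{f_t}-\sqrt{f_0}|\le\int_0^t\frac{|v_z|}{2\sqrt{f_z}}\,dz ,
\]
with $0/0=0$. Thus $\zeta_t=(\sqrt{f_t}-\sqrt{f_0})/t$ has norm at most $M/2$ in $L^2(\bar\mu)$. For smooth $\varphi$,
\[
2\int\zeta_t\varphi\sqrt{f_0}\,d\bar\mu=\frac1t\int\varphi\,d(\mu_t-\mu)+O(t)\to-\int\varphi q_b\,d\mu .
\]
By density, the left side has the same limit for every $\varphi\in L^2(\mu)$. Taking $\varphi=q_b$ and using the norm bound, we get $\zeta_t\to-q_b\sqrt{f_0}/2$ in $L^2(\bar\mu)$, which is (\ref{eq:dqm}).

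By (\ref{eq:dqm}), the part of $\mu_t$ singular to $\mu$ has mass $o(t^2)$. The intervals of constancy of $\Phi_{t,j}$ are mapped to a countable set, so their total length is $o(t^2)$. Cover their closures by an open set $O$ of measure $o(t^2)$. The values of $\Phi_{t,j}$ at the two ends of a component of $O$ differ, since otherwise these ends would belong to $O$. Interpolating linearly on each component gives $T_{t,j}$.
\end{proof}

If $U$ is distributed according to any copula, then $T_t(U)=(T_{t,j}(U_j))_j$ has the same copula and continuous univariate marginals. Its law differs from that of $\Phi_t(U)$ by $o(t^2)$ in total variation, and so by $o(t)$ in $d_H$.

For the upper bound, let $\mathbb G_nf=n^{-1/2}\sum_i(f(U_i)-\int f\,d\mu)$ and
\[
\Gamma\varphi(z)=\varphi(z)+\sum_j\int\big(\one\{z_j\le u_j\}-u_j\big)\partial_j\varphi(u)\,d\mu(u).
\]

\begin{lemma}\label{lem:exp}
For smooth $\varphi$, the $L^4$ norm of $Z_n(\varphi)-\mathbb G_n\Gamma\varphi$ is $O(n^{-1/2})$, uniformly in $\mu$. If $q\in L^2(\mu)$ has mean zero and $b_j(x)=\int q\one\{u_j\le x\}\,d\mu$, then $b_j\in H_0^1$ and
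\begin{equation}\label{eq:dual}
\int q\,\Gamma\varphi\,d\mu=\int q\varphi\,d\mu+\int\sum_jb_j\partial_j\varphi\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
Z_n(\varphi)=\mathbb G_n\varphi+\frac1n\sum_{i,j}\partial_j\varphi(U_i)\alpha_j(U_{i,j})+O\big(n^{-1/2}\max_j\|\alpha_j\|_\infty^2\big).
\]
The last term is controlled by the DKW inequality. The middle term differs from $\sum_j\int\alpha_j\partial_j\varphi\,d\mu=\mathbb G_n(\Gamma\varphi-\varphi)$ by $n^{-3/2}\sum_{i,i'}k(U_i,U_{i'})$, where $k$ is bounded and has mean zero in each argument. In the fourth moment of this double sum, only terms in which every index is repeated contribute, and there are $O(n^4)$ of them. This proves the first claim. For the second, $b_j'$ is the conditional expectation of $q$ given $u_j$, and (\ref{eq:dual}) is Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem 1]
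By (\ref{eq:bq}) and (\ref{eq:dual}), $\mathcal T=\{q_b:b\in\cB(\mu)\}$ is the orthogonal complement of $\{\Gamma\varphi\}$ in $L^2(\mu)$. Put $a_x(u)=\one\{u_1\le x\}-x$. By (\ref{eq:bq}), $\sigma_1(x)$ is the norm of the projection of $a_x$ onto $\mathcal T$. Therefore
\[
\sigma_1(x)=\inf_\varphi\|\Gamma\varphi-a_x\|_{L^2(\mu)},
\]
and $\sigma_1$ is continuous.

First, we prove the upper bounds. Fix $J$, and use (\ref{eq:mom}) with
\begin{equation}\label{eq:choice}
\|\Gamma\varphi_l-a_{l/J}\|_{L^2(\mu)}\le\sigma_1(l/J)+J^{-2}.
\end{equation}
Let $E_l=\alpha_1(l/J)-Z_n(\varphi_l)$, so that $E_0=0$. Up to the remainder in Lemma \ref{lem:exp}, $E_l$ is $\mathbb G_n$ applied to the bounded function $a_{l/J}-\Gamma\varphi_l$. The upper limit of its $L^2$ norm is thus at most the right side of (\ref{eq:choice}), and that of its $L^4$ norm is at most twice as large. If $u=F_1(z)$ and $l=\lceil JG_1(u)\rceil$, then
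\[
\big|\sqrt n(\tilde F_1(z)-F_1(z))-E_l\big|\le\Omega_{n,J},
\]
where $\Omega_{n,J}$ is the largest increment of $\alpha_1$ over distances at most $1/J+n^{-1/2}\|\alpha_1\|_\infty$. Donsker's theorem and the DKW inequality give $\lim_J\limsup_nE\Omega_{n,J}^4=0$. Each $l$ arises from a set of $u$ of measure at most $1/J+2n^{-1/2}\|\alpha_1\|_\infty$. Letting $n\to\infty$ and then $J\to\infty$ gives $\limsup n\rho_{n,1}^2\le\int\sigma_1^2$. If $\sigma_1=0$, use $\sqrt n\|\tilde F_1-F_1\|_\infty\le\sum_l|E_l|+\Omega_{n,J}$. When $J$ grows slowly enough with $n$, this gives
\begin{equation}\label{eq:four}
E\|\tilde F_1-F_1\|_\infty^4=o(n^{-2}).
\end{equation}

Next, we prove the lower bound. Choose $b^1,\ldots,b^J\in\cB(\mu)$ with orthonormal $q_{b^1},\ldots,q_{b^J}$. Given $\varepsilon>0$, choose a finitely supported prior for the mean of a $N(\vartheta,1)$ observation whose quadratic Bayes risk exceeds $1-\varepsilon$. A fine discretization of a wide normal prior will do. Let $\pi$ be its $J$-fold product. For $\vartheta$ in the support of $\pi$, let $P_{n,\vartheta}$ be the law of $T_t(U)$, with $U\sim\mu$, $t=n^{-1/2}$ and $b=-\sum_k\vartheta_kb^k$. Let $F_{n,\vartheta}$ be its first marginal distribution function. By Lemma \ref{lem:flow},
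\[
t_{n,\vartheta}(x):=\sqrt n(F_{n,\vartheta}(x)-x)\to\sum_k\vartheta_kb_1^k(x).
\]
By (\ref{eq:dqm}) and \cite[Lemma 25.14]{vdv}, the likelihood ratios $L_{n,\vartheta}$ of $P_{n,\vartheta}^{\otimes n}$ to $\mu^{\otimes n}$ converge jointly in law under $\mu^{\otimes n}$ to $\exp(\vartheta^TZ-|\vartheta|^2/2)$, where $Z\sim N(0,I_J)$.

Since $F_{n,\vartheta}$ tends to the uniform law in total variation, there are functions $0\le w_n\le1$, tending to $1$ in measure on $[0,1]$, such that $dF_{n,\vartheta}\ge w_n\,dx$ for all these $\vartheta$. Bounding the maximal risk by the Bayes risk, we have
\[
n\rho_{n,1}^2\ge\int_0^1w_n(x)\,E_\mu\min_z\sum_\vartheta\pi(\vartheta)L_{n,\vartheta}\big(z-t_{n,\vartheta}(x)\big)^2\,dx .
\]
The minimum is a nonnegative continuous function of the $L_{n,\vartheta}$ and $t_{n,\vartheta}(x)$. The lower limit of its expectation is therefore at least the Bayes risk for $\sum_k\vartheta_kb_1^k(x)$ in the model $N(\vartheta,I_J)$. The posterior in that model is a product, so this risk is at least $(1-\varepsilon)\sum_kb_1^k(x)^2$. Apply Fatou's lemma. As the $q_{b^k}$ exhaust an orthonormal basis of $\mathcal T$, the sum increases to $\sigma_1(x)^2$, which completes the proof.
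\end{proof}

\subsection{Proof of Theorem 2}
We need three lemmas. The first gives a member of $\cC(m)$ that is no rougher than its marginals.

\begin{lemma}\label{lem:star}
There is a polynomial $p$ such that $c^*=c_m+p$ is strictly positive and belongs to $\cC(m)$. Moreover, $\cB(m)\subset\cB(c^*)$.
\end{lemma}

\begin{proof}
The operator $\Pi$ is a linear combination of the identity and partial integrations. Hence it preserves polynomials and is bounded in the supremum norm. Approximate a continuous, strictly positive member of $\cC(m)$ uniformly by a polynomial $p_0$, and take $p=\Pi p_0$.

Let $b\in\cB(m)$. The function $c^*$ is a polynomial plus $\sum_{j<k}m_{jk}$. We show that each summand contributes at most $C\|\varphi\|$ in absolute value to the left side of (\ref{eq:B}). For the polynomial, integrate by parts. For $m_{jk}$, integrate by parts in the variables other than $u_j$ and $u_k$, and handle the remaining two terms by applying the definition of $\cB(m_{jk})$ to $H_{jk}\varphi$. Since $c^*$ is bounded below, the Riesz theorem gives $q_b$.
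\end{proof}

\begin{lemma}\label{lem:match}
Suppose that coordinate 1 has roughness $\gamma$. For suitable $\delta_0$ and $\eta$, the estimator defined by (\ref{eq:match}) satisfies
\[
P(|\theta_i-U_{(i)}|>z)\le C\exp(-nz^{1+\gamma}/C)
\]
for all $i$, all $z>0$ and all $c\in\cC(m)$.
\end{lemma}

\begin{proof}
Reversal preserves (\ref{eq:H}) and (\ref{eq:R}), so let $i\le(n+1)/2$. Choose $\delta_0$ with $4\delta_0\le x_0$ and $(4\delta_0)^{1-\gamma}\le1/8$. All candidates lie within $4\delta_0$ of $i/n$, so (\ref{eq:match}) is well defined. Let $V_l$ be the value of $F_k$ at the observation with rank $l$ in coordinate 1. Given $U_{(1)},\ldots,U_{(n)}$, the $V_l$ are independent, and $V_l$ has distribution function $g(U_{(l)})$.

Fix a step $r$, and write $\delta=\delta_r$ and $N=N_r$. We claim that
\begin{equation}\label{eq:step}
P\big(|\theta^r-U_{(i)}|\le\delta,\ |\theta^{r+1}-U_{(i)}|>\delta/2\big)\le Ce^{-n\delta^{1+\gamma}/C}.
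\end{equation}
For fixed $\eta\le1/4$, consider the event
\begin{equation}\label{eq:good}
\max_{l\le N}\Big|U_{(i+l)}-U_{(i)}-\frac ln\Big|\le\eta\delta,\qquad
\max_l|\hat V_l-V_l|\le(\eta\delta)^\gamma .
\end{equation}
The differences $U_{(i+l)}-U_{(i)}$ have the joint law of $Y_l/Y_{n+1}$, where the $Y_l$ are partial sums of standard exponential variables. The first inequality holds if
\[
\max_{l\le N}|Y_l-l|\le\frac{\eta n\delta}4\quad\mbox{and}\quad
|Y_{n+1}-n|\le\frac{\eta n^2\delta}{4N}.
\]
Since $n\delta\le N\le Cn\delta^{1-\gamma}$, Bernstein's maximal inequality bounds the two failure probabilities by $Ce^{-n\delta^{1+\gamma}/C}$ and $Ce^{-n\delta^{2\gamma}/C}$. By the DKW inequality, the latter bound also applies to the second part of (\ref{eq:good}). As $2\gamma<1+\gamma$, we may assume (\ref{eq:good}).

Let $\theta^*=\eta\delta\lfloor U_{(i)}/(\eta\delta)\rfloor$. On the event in (\ref{eq:step}), $\theta^*$ is a candidate, and $S_r(\theta)\le S_r(\theta^*)$ for some grid point $\theta$ with $\delta/2<|\theta-U_{(i)}|\le3\delta$. There are at most $6/\eta+1$ such grid points, and they are determined by $U_{(i)}$. Fix one for which $S_r$ is defined. Put
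\[
x=|\theta-\theta^*|\in[\delta/4,4\delta],\qquad
\Delta_l=g(\theta+l/n)-g(\theta^*+l/n).
\]
Then $\|\Delta_l\|_\infty\le A(4\delta)^\gamma$. The integrand in (\ref{eq:R}) varies by at most $4A^2x^\gamma n^{-\gamma}$ over an interval of length $1/n$. Since $N/n\ge x^{1-\gamma}$ and $nx\ge n^{\gamma/(1+\gamma)}/4$, it follows that
\[
\sum_{l=1}^N\|\Delta_l\|^2\ge N\big(ax^{2\gamma}-4A^2x^\gamma n^{-\gamma}\big)\ge a'N\delta^{2\gamma},\qquad a'=a/32 .
\]
Now
\[
S_r(\theta)-S_r(\theta^*)=\sum_l\|\Delta_l\|^2-2\sum_l\big\langle\one\{\hat V_{i+l}\le\cdot\}-g(\theta^*+l/n),\Delta_l\big\rangle .
\]
By (\ref{eq:good}), replacing $\hat V_{i+l}$ by $V_{i+l}$ and $\theta^*+l/n$ by $U_{(i+l)}$ changes each inner product by at most
\[
\big((\eta\delta)^\gamma+A(2\eta\delta)^\gamma\big)A(4\delta)^\gamma .
\]
Choose $\eta$ so that this is at most $a'\delta^{2\gamma}/4$. Then $S_r(\theta)\le S_r(\theta^*)$ forces
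\[
\sum_l\big\langle\one\{V_{i+l}\le\cdot\}-g(U_{(i+l)}),\Delta_l\big\rangle\ge a'N\delta^{2\gamma}/4 .
\]
Given the order statistics, the summands are independent, centered and bounded by $A(4\delta)^\gamma$. Hoeffding's inequality bounds the probability by $e^{-N\delta^{2\gamma}/C}\le e^{-n\delta^{1+\gamma}/C}$. A union bound over $\theta$ proves (\ref{eq:step}).

The DKW inequality gives $P(|\theta^0-U_{(i)}|>\delta_0)\le2e^{-2n\delta_0^2}$. Sum (\ref{eq:step}) over the steps before $r$, and note that $|\theta_i-\theta^r|\le4\delta_r$. For every $r$ up to the final one, we get
\[
P(|\theta_i-U_{(i)}|>5\delta_r)\le Ce^{-n\delta_r^{1+\gamma}/C}.
\]
The final $\delta_r$ is less than $n^{-1/(1+\gamma)}$ and the error never exceeds $1$, so the lemma follows by adjusting $C$.
\end{proof}

For a position estimator of coordinate $j$, write $e_i=\theta_i-U_{(i)}$ and
\[
\varepsilon_{n,j}=\sup_{c\in\cC(m)}\Big(\frac1n\sum_{i=1}^nEe_i^4\Big)^{1/4}.
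\]
Truncation to $[0,1]$ and sorting increase neither $\sum_ie_i^4$ nor $\max_i|e_i|$.

\begin{lemma}\label{lem:inv}
Suppose that $0\le\theta_1\le\cdots\le\theta_n\le1$, and let $y_j(x)=U_{(\iota_j(x))}$. Then
\[
E\int(\tilde F_j-F_j)^2\,dF_j+E\int_0^1(y_j(x)-x)^2\,dx\le C(\varepsilon_{n,j}^2+n^{-2}).
\]
\end{lemma}

\begin{proof}
Put $U_{(0)}=0$, $U_{(n+1)}=1$, $e_0=0$ and $D_i=U_{(i+1)}-U_{(i)}$. The first integral is at most $Q=\sum_{i=0}^nD_i(|e_i|+D_i)^2$. Integrating over the intervals on which $\iota_j$ is constant shows that the second equals
\[
\frac13D_n^3+\frac13\sum_{i=0}^{n-1}\big(e_i^3-(e_i-D_i)^3\big)\le Q .
\]
Since $ED_i^2\le2n^{-2}$ and $ED_i^3\le6n^{-3}$, the Cauchy--Schwarz inequality gives the bound for $EQ$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
In (i), the upper bound is the DKW inequality. The lower bound follows from Lemma \ref{lem:star} and Theorem 1 applied to $c^*$.

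For (ii), restrict $\varphi$ to sums of smooth bivariate functions. Then $\Gamma\varphi$ is the same for all members of $\cC(m)$. Suppose that $q\in L^2(c^*)$ is orthogonal to all these $\Gamma\varphi$. It has mean zero, so we can define $b$ as in Lemma \ref{lem:exp}. By (\ref{eq:dual}), $(b_j,b_k)$ satisfies (\ref{eq:B}) for $m_{jk}$, with the conditional expectation of $q$ given $(u_j,u_k)$ in the role of $q_b$. So $b\in\cB(m)$, and rigidity gives $\int qa_xc^*=b_1(x)=0$.

Hence $f=\Gamma\varphi-a_x$ can be made arbitrarily small in $L^2(c^*)$, and therefore in $\|\cdot\|$. Each ANOVA component of $f$ depends on at most two variables and has norm at most $\|f\|$. Since the $m_{jk}$ are bounded, $\|f\|_{L^2(c)}\le C\|f\|$ for all $c\in\cC(m)$. Thus one choice of the $\varphi_l$ makes the left side of (\ref{eq:choice}) at most $J^{-2}$ throughout $\cC(m)$. The proof of (\ref{eq:four}) now applies uniformly over $\cC(m)$. This proves (ii), and also gives $\varepsilon_{n,1}=o(n^{-1/2})$.

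For (iii), Lemma \ref{lem:match} and a union bound give
\[
\varepsilon_{n,1}\le Cn^{-1/(1+\gamma)},\qquad
E\max_ie_i^2\le C\big((\log n)/n\big)^{2/(1+\gamma)} .
\]
The upper bounds follow from Lemma \ref{lem:inv} and from $\|\tilde F_1-F_1\|_\infty\le\max_i|e_i|+\max_iD_i$, since $\max_iD_i$ has $L^2$ norm $O((\log n)/n)$.

For the lower bounds, let $\delta$ be small, $w=\delta^{1-\gamma}$, $J=\lfloor1/w\rfloor$ and $B_l=[(l-1)w,lw]$. Fix a smooth function $0\le\chi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $\omega\in\{0,1\}^J$, put
\begin{equation}\label{eq:warp}
F^\omega(x)=x+\delta\sum_{l=1}^J\omega_l\,\chi(x/w-l+1),\qquad0\le x\le1 .
\end{equation}
Then $|(F^\omega)'-1|\le C\delta^\gamma\le1/2$. Take the copula $c^*$, $F_1=F^\omega$ and uniform $F_2,\ldots,F_d$. One observation has density
\[
c^*(F^\omega(x_1),x_2,\ldots,x_d)\,(F^\omega)'(x_1),
\]
which is bounded below. Changing $\omega_l$ alters it only where $x_1\in B_l$, and by at most $C\delta^\gamma$ because of (\ref{eq:H}). The $\chi^2$ divergence between the two laws, which bounds both $\mathrm{KL}$ and $d_H^2$, is thus at most
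\begin{equation}\label{eq:kl}
Cw\delta^{2\gamma}=C\delta^{1+\gamma}.
\end{equation}
The two versions of $F^\omega$ have squared $L^2(B_l)$ distance at least $\delta^2w/2$, and $dF^\omega\ge dx/2$. Taking $\delta^{1+\gamma}$ to be a small multiple of $1/n$, Assouad's bound gives $\rho_{n,1}\ge\delta/C$. For $\rho_{n,1}^\infty$, use $\omega=0$ and the $J$ unit vectors, whose targets are $\delta$ apart in the supremum norm. Take $\delta^{1+\gamma}$ to be a small multiple of $(\log n)/n$. Since $\log J\sim\frac{1-\gamma}{1+\gamma}\log n$, Fano's bound applies.
\end{proof}

\subsection{Proof of Theorem 3}
The upper bounds all come from the following lemma.

\begin{lemma}\label{lem:dens}
If $c\in\cC(m)$ and $c-c_m\in\Sigma(s,L)$, then
\[
\big(E\|\hat c-c\|^2\big)^{1/2}\le C\Big(r_n+\sum_j\varepsilon_{n,j}^{\min(s_j,1)}\Big).
\]
\end{lemma}

\begin{proof}
The set $\cC(m)\cap L^2$ lies in the affine space $c_m+\Pi L^2$. So $\hat c$ is also the projection of $c_m+\Pi\hat c_0$ onto this set, and
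\[
\|\hat c-c\|\le\|\Pi(\hat c_0-c)\| .
\]
Note that $n\prod_jh_j=r_n^{-2}$. Put $\zeta_j=C_0((\log n)/(nh_j))^{1/2}$. Then $\zeta_j=o(r_n)$, because each $h_k$ is a negative power of $n$. For large $C_0$, Bernstein's inequality and a union bound over a grid of mesh $1/n$ show that the following holds with probability $1-O(n^{-3})$. For each $j$, $\sup_u|G_j(u)-u|\le1/10$ and
\[
|G_j(u)-G_j(u')-(u-u')|\le\zeta_jh_j\quad\mbox{whenever }|u-u'|\le2h_j .
\]
Since $|\hat c_0|\le Cn$, the complementary event contributes $O(1/n)$ to the squared risk. We condition on a first half of the sample for which these inequalities hold.

Write $y_j=y_j(x_j)$ and $\tau_j=\tau_j(x_j)$. On the uniform scale, the $j$th factor in $\hat c_0(x)$ is
\[
w_j(u)=h_j^{-1}K\big(\tau_j(G_j(u)-G_j(y_j))/h_j\big).
\]
Compare it with $w_j^0(u)=h_j^{-1}K(\tau_j(u-y_j)/h_j)$, whose support lies in $[0,1]$ by the choice of $\tau_j$. Both vanish when $|u-y_j|>2h_j$, and elsewhere they differ by at most $C\zeta_j/h_j$. As $c$ is bounded, $\hat c_0(x)$ has conditional variance at most $Cr_n^2$ and conditional mean
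\[
\int c(u)\prod_jw_j^0(u_j)\,du+O(r_n).
\]
Write $c=c_m+f$. Each $w_j^0$ has integral one and depends on $x$ only through $x_j$. So the contribution of $c_m$ to this integral is a sum of functions of at most two of the $x_j$, and $\Pi$ removes it. By Taylor's formula in one variable at a time, the contribution of $f$ is $f(y)+O(\sum_jh_j^{s_j})=f(y)+O(r_n)$. Finally,
\[
|f(y)-f(x)|\le L\sum_j|y_j-x_j|^{\min(s_j,1)} .
\]
Lemma \ref{lem:inv} and Jensen's inequality complete the proof, since $n^{-\min(s_j,1)}\le r_n$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The choice $\theta_i=i/n$ has $\varepsilon_{n,j}\le Cn^{-1/2}$. For $j\ge2$, we have $s_j(2+\sum_k1/s_k)\ge s_j/s_1+1\ge2$, so $n^{-\min(s_j,1)/2}\le r_n$. The last inequality also holds for $j=1$ when $\kappa\ge1$. When $\kappa<1$, we have $s_1<1/2$ and $r_n=o(n^{-s_1/2})$. The four upper bounds now follow from Lemma \ref{lem:dens} and the bounds on $\varepsilon_{n,1}$ in the proof of Theorem 2.

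For the lower bounds, let $L_0$ be the least constant with $p\in\Sigma(s,L_0)$, where $p$ is from Lemma \ref{lem:star}. We perturb $c^*$ by products of univariate functions, at least three of which have integral zero. Such products leave all bivariate marginals unchanged. They are multiplied by a constant $\lambda>0$, small enough that the densities stay in the model and bounded below.

First, take uniform $F_j$ and the densities
\[
c^*+\lambda r_n\sum_l\omega_l\prod_j\psi(u_j/h_j-l_j),\qquad0\le l_j<\lfloor1/h_j\rfloor .
\]
For neighboring $\omega$, the squared $L^2$ distance is of order $\lambda^2r_n^2\prod_jh_j=\lambda^2/n$, and $d_H^2\le C\lambda^2/n$. Assouad's bound gives $R_n\ge r_n/C$ in all cases. This proves (i).

From now on $\kappa<1$. For an interval $B=[z_0,z_0+\ell]$ and $0<\delta\le\ell/4$, put
\[
\Psi_{B,\delta}(z)=\sum_{0\le r<\lfloor\ell/(2\delta)\rfloor}\psi\big((z-z_0)/\delta-2r\big).
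\]
This function has integral zero and squared norm at least $\ell/C$. It and its translate $\Psi_{B,\delta}(\cdot-\delta)$ have disjoint supports, both in $B$. It is bounded by $1$ and has Lipschitz constant at most $C/\delta$, so $\delta^{s_1}\Psi_{B,\delta}$ is $s_1$-H\"older with constant $C$.

Next, we prove (iv). Use the functions $F^\omega$ in (\ref{eq:warp}), and let $B_l'$ be the middle half of $B_l$. Put
\[
c_\omega(u)=c^*(u)+\lambda\delta^{s_1}\sum_l\Psi_{B_l',\delta}(u_1-\omega_l\delta)\,\psi(u_2)\psi(u_3).
\]
The map $F^\omega$ is injective and translates $B_l'$ by $\omega_l\delta$. So with copula $c_\omega$, $F_1=F^\omega$ and uniform $F_2,\ldots,F_d$, one observation has density
\[
\Big[c^*(F^\omega(x_1),x_2,\ldots,x_d)+\lambda\delta^{s_1}\sum_l\Psi_{B_l',\delta}(x_1)\psi(x_2)\psi(x_3)\Big](F^\omega)'(x_1).
\]
The added term does not depend on $\omega$, and the bound (\ref{eq:kl}) still holds. On $\{u_1\in B_l\}$, the two versions of $c_\omega$ have squared distance at least $w\delta^{2s_1}/C$. With $\delta^{1+\gamma}$ a small multiple of $1/n$, Assouad's bound gives $R_n\ge n^{-s_1/(1+\gamma)}/C$. Together with $R_n\ge r_n/C$, this proves (iv).

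Finally, we prove (ii). Take $b\in\cB(m)\subset\cB(c^*)$ with $b_1\ne0$, and use Lemma \ref{lem:flow} with $\mu=c^*$. Choose closed intervals $I_j\subset(0,1)$ of positive length on which $b_j$ either has no zero or vanishes identically, with no zero for $j=1$. In the first case, let $\Lambda_j$ be a primitive of $1/b_j$ on $I_j$. It is bi-Lipschitz, and in the variable $\Lambda_j$ the map $\Phi_{t,j}$ is translation by $t$.

For $j\ge2$, fix a smooth $\psi_j\neq0$ with integral zero and support in the interior of $I_j$. For small $t$, the image of $\psi_j(u)\,du$ under $\Phi_{t,j}$ has a density $\psi_{j,t}$, bounded uniformly in $t$, with
\begin{equation}\label{eq:psi}
\|\psi_{j,t}-\psi_j\|\le Ct .
\end{equation}
This is trivial if $b_j=0$ on $I_j$. Otherwise $\psi_{j,t}=g_j(\Lambda_j-t)/b_j$, where $g_j=(b_j\psi_j)\circ\Lambda_j^{-1}$ has a weak derivative in $L^2$, and (\ref{eq:psi}) follows.

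Fix a closed interval $B$ in the interior of $\Lambda_1(I_1)$. Define, on $I_1$,
\[
\psi_1=\Psi_{B,t}(\Lambda_1)/b_1,\qquad\psi_{1,t}=\Psi_{B,t}(\Lambda_1-t)/b_1,
\]
and extend both by zero. They have integral zero and disjoint supports, and $\psi_{1,t}$ is the image of $\psi_1$ under $\Phi_{t,1}$. The function $1/b_1$ is $\frac12$-H\"older on $I_1$, and $s_1<1/2$. Hence
\[
c_0=c^*+\lambda t^{s_1}\psi_1\prod_{j\ge2}\psi_j,\qquad
c_1=c^*+\lambda t^{s_1}\psi_{1,t}\prod_{j\ge2}\psi_j
\]
belong to the model, and $\|c_0-c_1\|\ge t^{s_1}/C$.

The image of $c_0$ under $\Phi_t$ is $\mu_t+\lambda t^{s_1}\prod_j\psi_{j,t}$. The perturbations tend to zero uniformly and are supported in a fixed closed box in the interior of $\prod_jI_j$. On this box, $\mu_t$ has a density bounded above and away from zero, uniformly for small $t$. By (\ref{eq:psi}) and (\ref{eq:dqm}), the Hellinger distance between this image and $c_1$ is therefore at most $C(d_H(\mu_t,c^*)+t)\le Ct$. Replacing $\Phi_t$ by $T_t$ adds $o(t)$. We thus have two distributions with continuous univariate marginals and copula densities $c_0$ and $c_1$, at Hellinger distance at most $Ct$. Take $t$ to be a small multiple of $n^{-1/2}$. Assouad's bound with $J=1$ gives $R_n\ge n^{-s_1/2}/C$.
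\end{proof}

The same arguments give the rate quoted after Theorem 3 for the case in which no marginals are known. For the upper bound, use $\hat c_0$ with $\theta_i=i/n$, and repeat the proof of Lemma \ref{lem:dens} with $c_m$ replaced by $1$ and without $\Pi$. For the lower bound, restrict to $m_{jk}=1$. Then no coordinate is rigid, and we can take $p=0$ and $L_0=0$.

\subsection{Proof of Theorem 4}
Adding a random wavelet-type series is a known way to show that irregularity is typical in a H\"older class; see Clausel and Nicolay \cite{cn}. Here we need the averaged form (\ref{eq:R}).

\begin{proof}
The $l$th term of $W$ has integral zero, is bounded by $2^{-l\gamma}$, and has Lipschitz constant $2\pi2^{l(1-\gamma)}$. So $W$ has integral zero and is bounded and $\gamma$-H\"older, with nonrandom constants. This gives the first claim and (\ref{eq:H}).

Take $k=2$, let $g$ refer to the perturbed density, and put $\bar\psi(v)=\int_0^v\psi$. Then
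\[
f(u):=\langle g(u),\bar\psi\rangle/\|\bar\psi\|^2=f_0(u)+\varepsilon W(u),
\]
where $f_0$ is nonrandom. The function $f$ is $\gamma$-H\"older with a nonrandom constant $A'$. By the Cauchy--Schwarz inequality, it suffices to prove (\ref{eq:R}) with $f$ in place of $g$.

For $Q=[k2^{-l},(k+1)2^{-l}]$, let $\chi_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half and $0$ elsewhere. Put $\beta_Q=2^l\int f\chi_Q$, and call $Q$ good if $|\beta_Q|\ge(2/\pi)\varepsilon2^{-l\gamma}$. The $l$th term of $W$ contributes $(2/\pi)\varepsilon2^{-l\gamma}\xi_{l,k}$ to $\beta_Q$. So, given the signs at the other levels, the cells at level $l$ are good independently, each with probability at least $1/2$. By Hoeffding's inequality, the probability that some run of at least $l^2$ consecutive cells at level $l$ has less than a quarter of its cells good is at most $4^le^{-l^2/8}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $l$.

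Choose $M$ with $(2/\pi)\varepsilon M^\gamma\ge A'+1$. For small $x$, choose $l$ with $Mx\le2^{-l}<2Mx$. Let $Q\subset[0,1-x]$ be a good cell at level $l$, and let $\bar\chi_Q(u)=\int_0^u\chi_Q$. Then
\[
\int\big(f(u+x)-f(u)\big)\bar\chi_Q(u)\,du=-\int_0^x\!\!\int f(u+y)\chi_Q(u)\,du\,dy .
\]
The right side has absolute value at least $x2^{-l}(|\beta_Q|-A'x^\gamma)\ge2^{-l}x^{1+\gamma}$. Since $\bar\chi_Q$ vanishes outside $Q$ and $\|\bar\chi_Q\|^2\le2^{-3l}$,
\[
\int_Q\big(f(u+x)-f(u)\big)^2\,du\ge2^lx^{2+2\gamma}\ge\frac{|Q|\,x^{2\gamma}}{4M^2}.
\]
For small $x$, an interval $I$ with $|I|\ge x^{1-\gamma}$ contains at least $|I|2^{l-1}\ge l^2$ consecutive cells at level $l$. At least a quarter of them are good, and summing over these proves (\ref{eq:R}).
\end{proof}

\end{document}
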